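# THE PRICE OF MISSPECIFICATION: MINIMAX REGRET OF LINEAR CONTEXTUAL BANDITS WITH $K$ ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the rewards of a $d$-dimensional contextual bandit are only $\zeta$-close to linear, standard regret bounds over $T$ rounds contain the term $\sqrt d\,\zeta T$. This term is usually called optimal, but its lower bound needs the number of actions $K$ to grow with the horizon. We determine the minimax regret, up to factors logarithmic in $d$, $K$ and $T$, for every $K$, every $\zeta$ and every $T\ge d^2$. For oblivious environments and $\zeta\le1/\sqrt d$, it is
$$\sqrt{dT}+\zeta T+\min\big\{\sqrt d\,\zeta T,\ (Kd)^{1/4}\zeta^{1/2}T^{3/4}\big\}.$$
The $T^{3/4}$ regime improves on the best earlier upper bounds by a factor of up to $d^{1/4}$. We also determine the minimax regret for adaptive environments, and in both cases we allow the parameter to switch at unknown times. Finally, we show that not knowing $\zeta$ has a polynomial cost, and we identify this cost for adaptive environments. One algorithm gives all the upper bounds.

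## 1 INTRODUCTION

A linear reward model is rarely exact, so a basic question about linear contextual bandits is how much an approximation error $\zeta$ costs. The accepted answer is $\sqrt d\,\zeta$ per round. Optimistic algorithms attain it (Zanette et al., 2020). So does feel-good Thompson sampling over linear policies, which has regret $\widetilde{\mathcal O}(d\sqrt{ST}+\sqrt d\,\zeta T)$ when the parameter has $S$ stationary segments (FGTS.LP paper, Corollary 5.2). The matching lower bound comes from Lattimore et al. (2020). It hides one good action among very many, and Remark F.1 of the FGTS.LP paper applies it with $K=T$.

Applications often have far fewer actions than rounds, and then this answer is wrong. EXP4 (Auer et al., 2002), run on a net of linear policies, satisfies
$$\mathbb E[\mathrm{Regret}(T)]\le\widetilde{\mathcal O}\big(\sqrt{KdT}+\zeta T\big).$$
Regression shares information across actions, but it amplifies the approximation error. Importance weighting does not amplify the error, but it pays for $K$ actions in each of $d$ directions. This leads to the question we study:

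**What is the true cost of misspecification when there are $K$ actions?**

We show that the cost can be polynomially smaller than both bounds. Our algorithm, **A**udited **L**ayered **E**limination (ALE), learns the parameter by regression. It uses importance weighting only to find the few corrections that the regression needs. Write $n=T/S$ and $\omega=\min\{1,\sqrt d\,\zeta\}$.

**Theorem 1.1** (Minimax Regret (informal))**.** *Let $K\ge2$, $\zeta\in[0,1]$ and $n\ge d^2$. The minimax regrets against oblivious and adaptive environments are*
$$\mathfrak R_{\rm obl}=T\cdot\widetilde\Theta\Big(\sqrt{d/n}+\zeta+\min\big\{\omega,\ (K/n)^{1/4}\sqrt{\omega}\big\}\Big),$$
$$\mathfrak R_{\rm ad}=T\cdot\widetilde\Theta\Big(\min\{K,d\}^{1/4}\sqrt{d/n}+\zeta+\min\Big\{\omega,\ (K/n)^{1/4}\sqrt{\omega+d/\sqrt n}\Big\}\Big).$$

The classical bound can be attained without knowing $\zeta$ (Foster et al., 2020; Takemura et al., 2021). The minimax rate cannot.

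**Theorem 1.2** (Unknown Misspecification (informal))**.** *Let $S=1$, and let the environment be adaptive. Suppose that an algorithm must have regret of order $B\ge\sqrt{dT}\min\{K^{1/4},\sqrt d\}$ when $\zeta=0$. Then, up to an additive $\widetilde{\mathcal O}(B)$, the best regret it can guarantee at level $\zeta$ is*
$$T\cdot\widetilde\Theta\Big(\zeta+\min\big\{\omega,\ (K\omega^2/B)^{1/3}\big\}\Big).$$
*One algorithm attains this for all $\zeta$ simultaneously.*

Our contributions are as follows.

- We characterize the minimax regret jointly in $d,K,T,\zeta$ and $S$.
- We show that adaptivity and misspecification interact: together they can cost polynomially more than the sum of their separate costs.
- We determine the cost of not knowing $\zeta$ in stationary adaptive environments.

These are statistical results. Like EXP4 and FGTS.LP, our algorithm maintains exponentially many weights.

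**Notation.** Let $\mathbb B^d$ be the Euclidean unit ball, $[k]=\{1,\dots,k\}$, and $\|\mathbf x\|_{\mathbf V}^2=\mathbf x^\top\mathbf V\mathbf x$. Put $\iota=\log(2dKT)$, which exceeds $1$. The symbols $\mathcal O,\Omega$ hide absolute constants, and $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ also hide fixed powers of $\iota$. Functions on a finite set are treated as vectors.

## 2 RELATED WORK

**Misspecified Linear Bandits.** Du et al. (2020) used nearly orthogonal features to show that approximation errors can be amplified by $\sqrt d$. Lattimore et al. (2020) turned this into a regret lower bound, and our oblivious lower bound is a direct sum of their instances. For finite oblivious action sets, Takemura et al. (2021) obtained $\widetilde{\mathcal O}(\sqrt{dT}+\sqrt d\,\zeta T)$. SquareCB gives $\widetilde{\mathcal O}(\sqrt{KdT}+\sqrt K\zeta T)$ (Foster & Rakhlin, 2020). Amortila et al. (2024) avoid amplification in offline regression by comparing predictors only where they disagree strongly. Our audits use an online form of this idea.

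**Linear Bandits with Finitely Many Actions.** Suppose that $\zeta=0$ and $S=1$. The oblivious rate $\widetilde\Theta(\sqrt{dT})$ is attained by layered elimination (Auer, 2002; Chu et al., 2011). Jin (2026) proved that the adaptive rate is $\widetilde\Theta(\min\{K,d\}^{1/4}\sqrt{dT})$. That work is the closest to ours in technique, and we borrow two ideas from it. One is to treat sequences of repairs to a ridge estimate as experts; enumerating corrections in this way goes back to Ben-David et al. (2009). The other is a Gaussian planting construction for lower bounds.

**Non-Stationary Linear Bandits.** The FGTS.LP paper treats switches and misspecification together by applying the method of Zhang (2021) to sequences of parameters. Policy-based methods also handle switches, with a factor $\sqrt K$ (Luo et al., 2018). Wei & Luo (2021) restart learners on several time scales. Hu et al. (2026) reduce slow drift to misspecification and restart SupLinUCB.

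**Adaptation to Unknown Parameters.** Trade-offs between regret guarantees on different classes are known in model selection (Marinov & Zimmert, 2021). Theorem 1.2 gives such a trade-off for the misspecification level.

## 3 THE FRAMEWORK

### 3.1 PROBLEM SETUP

In round $t\in[T]$, the environment chooses a parameter $\boldsymbol\theta_t\in\mathbb B^d$, a nonempty set $\mathcal A_t\subset\mathbb B^d$ of at most $K$ actions, and a function $f_t:\mathcal A_t\to[-1,1]$. Here $K\ge2$. The agent sees only $\mathcal A_t$. It plays $\mathbf a_t\in\mathcal A_t$ and receives $r_t\in[-1,1]$, whose conditional mean is $f_t(\mathbf a_t)$. Its regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{\mathbf a\in\mathcal A_t}f_t(\mathbf a)-f_t(\mathbf a_t)\Big)\le 2T.$$

**Assumption 3.1.** *For all $t$ and all $\mathbf a\in\mathcal A_t$, we have $|f_t(\mathbf a)-\langle\mathbf a,\boldsymbol\theta_t\rangle|\le\zeta$, where $\zeta\in[0,1]$.*

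**Assumption 3.2.** *There are at most $S-1$ switches, meaning rounds with $\boldsymbol\theta_t\ne\boldsymbol\theta_{t-1}$, where $S\in[T]$.*

### 3.2 SPECIFIC ENVIRONMENTS

An environment is *oblivious* if the whole sequence $(\boldsymbol\theta_t,\mathcal A_t,f_t)_{t\le T}$ is chosen before play begins. This includes i.i.d. contexts. An *adaptive* environment may use the history in each round, as in the FGTS.LP paper.

We write $\mathfrak R_{\rm obl}$ and $\mathfrak R_{\rm ad}$ for the corresponding minimax expected regrets when $d,K,T,\zeta,S$ are known.

## 4 AUDITED LAYERED ELIMINATION

The algorithm takes a target accuracy $\epsilon$ with $12\iota\sqrt{d/n}\le\epsilon\le1$. It has layers $j=0,\dots,L$, where $L=\lfloor\log_2(1/\epsilon)\rfloor\le\iota$. Layer $j$ divides time into $N_j$ consecutive *windows* of length at most $H_j$, and uses the parameters
$$\Delta_j=2^{-j},\quad\gamma_j=\frac{\epsilon}{\Delta_j},\quad H_j=\begin{cases}T,&S=1,\\ \lceil\gamma_jn\rceil,&S>1,\end{cases}\quad N_j=\Big\lceil\frac T{H_j}\Big\rceil,\quad w_j^2=\frac{N_jd\iota}{\gamma_jT}.$$
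Since $\gamma_j\le1$, these satisfy
$$N_j\le\frac{2S}{\gamma_j},\qquad\frac{w_j^2}{\Delta_j^2}\le\frac{2d\iota}{\epsilon^2n}\le\frac1{72\iota}.\tag{1}$$

### 4.1 EDIT SCRIPTS AND THEIR EXPERTS

Each layer has its own experts. An expert of layer $j$ stores a pair $(\mathbf V,\mathbf y)$ and a mode, which is *ridge*, *plain* or *paused*. It starts at $(\mathbf I,\mathbf 0)$ in ridge mode.

When the layer collects a regression sample $(\mathbf a,r)$, each expert in ridge mode adds $\mathbf a\mathbf a^\top$ to $\mathbf V$ and $r\mathbf a$ to $\mathbf y$. An expert's prediction for $\mathbf a$ is $\langle\mathbf a,\mathbf V^{-1}\mathbf y\rangle$, clipped to $[-1,1]$. Experts differ in the edits they apply.

**Definition 4.1** (Script)**.** *A script $\pi$ is a list of $|\pi|\le7T$ edits. Each edit has a time stamp $t\in[T]$ and one of the following $2K+3$ types.*

- *Pause: enter paused mode.*
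- *Restart in ridge mode, or restart in plain mode: set $(\mathbf V,\mathbf y)=(\mathbf I,\mathbf 0)$ and enter that mode.*
- *Repair $(i,\sigma)\in[K]\times\{\pm1\}$: add $\sigma\Delta_jw^{-2}\mathbf a$ to $\mathbf y$, where $\mathbf a$ is the $i$-th action of $\mathcal A_t$, if there is one. Here $w=w_j$ in ridge mode and $w=1$ otherwise.*

There is one expert per script, and $h_\pi$ denotes its current prediction function.

### 4.2 THE ALGORITHM

**Forecasts and bets.** Given a candidate set $\mathcal C$ and weights $q_\pi$, layer $j$ chooses a forecast $g\in[-1,1]^{\mathcal C}$ that minimizes
$$\sum_{\pi\text{ not paused}}q_\pi\big(\|h_\pi-g\|_\infty-4\Delta_j\big)_+ .$$
By Lemma A.1, the optimality conditions give each unpaused expert a *bet* $\mathbf u_\pi\in\mathbb R^{\mathcal C}$ such that
$$\sum_\pi q_\pi\mathbf u_\pi=\mathbf 0,\qquad\|\mathbf u_\pi\|_1\le1,\qquad\langle\mathbf u_\pi,h_\pi-g\rangle\ge4\Delta_j\|\mathbf u_\pi\|_1.\tag{2}$$
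Moreover, $\|\mathbf u_\pi\|_1=1$ whenever $\|h_\pi-g\|_\infty>4\Delta_j$, and unpaused experts with equal predictions receive equal bets. Paused experts bet $\mathbf 0$.

**Audits.** An audit plays a random action $\mathbf A\in\mathcal C$, observes its reward $r$, and forms an estimate $\widehat f\in\mathbb R^{\mathcal C}$. We use one of two estimators.

- *Importance weighting.* Draw $\mathbf A$ uniformly and set $\widehat f(\mathbf a)=|\mathcal C|\,r\,\mathbb 1[\mathbf a=\mathbf A]$. Put $(v,b)=(K,\zeta)$.
- *Linear estimation.* By the theorem of Kiefer & Wolfowitz (1960), some distribution on $\mathcal C$ has a second-moment matrix $\boldsymbol\Gamma$ whose range contains $\mathcal C$, with $\mathbf a^\top\boldsymbol\Gamma^\dagger\mathbf a\le d$ on $\mathcal C$. Draw $\mathbf A$ from it and set $\widehat f(\mathbf a)=r\,\mathbf a^\top\boldsymbol\Gamma^\dagger\mathbf A$. Put $(v,b)=(d,\sqrt d\,\zeta)$.

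In both cases, for all $\mathbf a\in\mathcal C$,
$$|\widehat f(\mathbf a)|\le v,\qquad\mathbb E\widehat f(\mathbf a)^2\le v,\qquad|\mathbb E\widehat f(\mathbf a)-\langle\mathbf a,\boldsymbol\theta_t\rangle|\le b.\tag{3}$$
For the linear estimator, this follows from $\mathbb E(\mathbf a^\top\boldsymbol\Gamma^\dagger\mathbf A)^2=\mathbf a^\top\boldsymbol\Gamma^\dagger\mathbf a$ and the Cauchy–Schwarz inequality.

The agent replaces every observed reward by a random sign with that reward as its mean. From now on, $r$ denotes this sign. Each layer breaks ties by a fixed rule.

---

**Algorithm 1** ALE

---

**input:** accuracy $\epsilon$; one of the two estimators.

In every layer, set $q_\pi=\exp(-3\iota|\pi|)$ for all scripts $\pi$.

**for** round $t=1,\dots,T$ **do**

1. Observe $\mathcal A_t$ and set $\mathcal C_0=\mathcal A_t$. All experts execute, in list order, their edits stamped $t$. Set $\mathbf U_j=\mathbf I$ in every layer where a window begins.
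2. **for** layer $j=0,\dots,L$ **do**
   - **Regress.** If some $\mathbf a\in\mathcal C_j$ has $\|\mathbf a\|_{\mathbf U_j^{-1}}>w_j$, play it. Add $\mathbf a\mathbf a^\top$ to $\mathbf U_j$, give the sample $(\mathbf a,r)$ to this layer's experts, and end the round.
   - **Forecast.** Compute $g$ and the bets on $\mathcal C_j$.
   - **Audit.** With probability $\gamma_j$, audit $\mathcal C_j$, multiply each of this layer's weights by $1+\frac{\Delta_j}{8v}\langle\mathbf u_\pi,\widehat f-g\rangle$, and end the round.
   - **Eliminate.** Set $\mathcal C_{j+1}=\{\mathbf a\in\mathcal C_j:g(\mathbf a)\ge\max g-12\Delta_j\}$.
3. If the round has not ended, play any action in $\mathcal C_{L+1}$.

**end for**

---

A ridge estimate can be wrong by about $\sqrt d\,\zeta$ on an individual action. However, in a single window, about $d\zeta^2/\Delta^2$ repairs remove all misspecification errors larger than $\Delta$. Audits therefore search a class of log-size about $d\zeta^2/\Delta^2$, whereas EXP4 searches a class of log-size about $d$. Balancing $\Delta T$ against $\sqrt{KT\cdot d\zeta^2/\Delta^2}$ explains the $T^{3/4}$ term.

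### 4.3 COMPARISON WITH EXISTING ALGORITHMS

**Comparison with FGTS.LP.** Squared loss can favor a predictor with one large error over a predictor with many small errors. By (2), our experts bet only on large disagreements. A uniformly accurate expert therefore does not lose weight in expectation.

**Comparison with SupLinUCB.** SupLinUCB trusts its regression, so its confidence intervals must absorb the worst-case bias $\sqrt d\,\zeta$. ALE corrects this bias before it eliminates actions.

**Comparison with Repair-IX.** The algorithm of Jin (2026) has one regression and one master. Its sampling depends on its regression noise, so it must repair that noise, at a cost of $K^{1/4}\sqrt{dT}$. In ALE, information flows only from coarser layers to finer ones. Against an oblivious environment, the noise then needs no repairs.

## 5 MAIN RESULTS

Our general bound depends on the length of a script that follows the true parameter.

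**Definition 5.1** (Tracking Script)**.** *A random script $\pi^*$ tracks layer $j$ if the following hold.*

1. *Whenever layer $j$ forecasts in round $t$, the edits of $\pi^*$ stamped at most $t$ are determined before the audit coin is tossed. They may depend on the environment's hidden choices so far.*
2. *Its expert is paused in at most $\gamma_jT$ rounds.*
3. *For each $t$, the following event $F_t$ has probability at most $\exp(-8\iota)$: layer $j$ forecasts, $\pi^*$ is not paused, and $|h_{\pi^*}(\mathbf a)-\langle\mathbf a,\boldsymbol\theta_t\rangle|>2\Delta_j$ for some $\mathbf a\in\mathcal C_j$.*

**Theorem 5.1.** *Let $J\le L$ satisfy $\Delta_J\ge b$. Suppose that each layer $j\le J$ has a tracking script of expected length at most $m_j$. Then*
$$\mathbb E[\mathrm{Regret}(T)]\le\mathcal O\Big(\iota\epsilon T+\Delta_JT+\frac{v\iota}{\epsilon}\sum_{j\le J}m_j\Big).$$

The first term pays for exploration and for delays after switches. The second is the accuracy reached at layer $J$, and the third pays for finding the scripts. The algorithm does not need to know $J$.

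One bound on script length is always available.

**Lemma 5.1** (Dimension-Free Scripts)**.** *In any environment, layer $j$ has a tracking script of length at most $3S/\Delta_j^2$.*

### 5.1 IMPLICATIONS FOR SPECIFIC ENVIRONMENTS

Table 1 compares our results with earlier ones.

| Setting | Earlier upper bounds | This paper (tight) |
|---|---|---|
| Oblivious | $\sqrt{dT}+\sqrt d\,\zeta T$ for $S=1$ (Takemura et al., 2021); $\sqrt{KdST}+\zeta T$ (EXP4) | $\sqrt{dST}+\zeta T+\min\{\sqrt d\,\zeta T,M\}$ |
| Adaptive | $d\sqrt{ST}+\sqrt d\,\zeta T$ (FGTS.LP); the EXP4 bound; $\min\{K,d\}^{1/4}\sqrt{dT}$ for $\zeta=0$, $S=1$ (Jin, 2026) | $\min\{K,d\}^{1/4}\sqrt{dST}+\zeta T+\min\{\sqrt d\,\zeta T,\,M+K^{1/4}\sqrt{dST}\}$ |
| Unknown $\zeta$, with $S=1$ and $B=d\sqrt T$ | $d\sqrt T+\sqrt d\,\zeta T$ (Foster et al., 2020) | $d\sqrt T+\zeta T+\min\{\sqrt d\,\zeta T,K^{1/3}\zeta^{2/3}T^{5/6}\}$ |

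Table 1: Rates for $\zeta\le1/\sqrt d$, without logarithmic factors. Here $M=(KdS)^{1/4}\zeta^{1/2}T^{3/4}$. The last row is tight in the sense of Theorem 1.2.

#### 5.1.1 OBLIVIOUS ENVIRONMENTS

Here only the bias needs repairs.

**Lemma 5.2** (Scripts for Oblivious Environments)**.** *In an oblivious environment, layer $j$ has a tracking script of length at most*
$$2(S-1)+\big\lfloor2N_jd\iota\zeta^2/\Delta_j^2\big\rfloor.$$
*The same holds in an adaptive environment if $S=1$ and $\epsilon\ge12\iota d/\sqrt T$.*

**Corollary 5.1** (Upper Bound for Oblivious Environments)**.** *We have $\mathfrak R_{\rm obl}\le\widetilde{\mathcal O}(T\rho_{\rm obl})$, where*
$$\rho_{\rm obl}=\sqrt{d/n}+\zeta+\min\big\{\omega,(K/n)^{1/4}\sqrt\omega\big\}.$$

**Proposition 5.1** (Lower Bound for Oblivious Environments)**.** *If $n\ge d^2$, then $\mathfrak R_{\rm obl}\ge\widetilde\Omega(T\rho_{\rm obl})$.*

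For $S=1$ and $\zeta\le1/\sqrt d$, there are four regimes.

| Range of $\zeta^2T$ | Minimax regret |
|---|---|
| at most $\max\{1,d/K\}$ | $\sqrt{dT}$ |
| from $1$ to $K/d$ (only if $K\ge d$) | $\sqrt d\,\zeta T$ |
| from $\max\{K/d,d/K\}$ to $Kd$ | $(Kd)^{1/4}\zeta^{1/2}T^{3/4}$ |
| at least $Kd$ | $\zeta T$ |

For example, if $K=\zeta^2T=d$, the earlier bounds give $d\sqrt T$, while the minimax regret is $d^{3/4}\sqrt T$.

#### 5.1.2 ADAPTIVE ENVIRONMENTS

An adaptive environment can align its actions with the regression noise, so the noise needs repairs too.

**Lemma 5.3** (Scripts for Adaptive Environments)**.** *In any environment, layer $j$ has a tracking script of expected length at most*
$$2(S-1)+\frac{2N_jd\iota\zeta^2}{\Delta_j^2}+\frac{4Sd^2\iota^2}{\epsilon^2n}.$$

**Corollary 5.2** (Upper Bound for Adaptive Environments)**.** *We have $\mathfrak R_{\rm ad}\le\widetilde{\mathcal O}(T\rho_{\rm ad})$, where*
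$$\rho_{\rm ad}=\min\{K,d\}^{1/4}\sqrt{d/n}+\zeta+\min\Big\{\omega,(K/n)^{1/4}\sqrt{\omega+d/\sqrt n}\Big\}.$$

**Proposition 5.2** (Lower Bound for Adaptive Environments)**.** *If $n\ge d^2$, then $\mathfrak R_{\rm ad}\ge\widetilde\Omega(T\rho_{\rm ad})$.*

Take $S=1$, $K=d^{3/2}$ and $\zeta^2T=d^{3/4}$. Adaptivity alone costs $d^{3/4}\sqrt T$, and misspecification alone costs $d^{13/16}\sqrt T$. Together they cost $d^{7/8}\sqrt T$.

#### 5.1.3 UNKNOWN MISSPECIFICATION LEVEL

Let $S=1$, and put $\rho_B=\zeta+\min\{\omega,(K\omega^2/B)^{1/3}\}$.

**Corollary 5.3** (Upper Bound for Unknown Misspecification)**.** *Let $B\ge\sqrt{dT}\min\{K^{1/4},\sqrt d\}$. An algorithm that does not use $\zeta$ has expected regret $\widetilde{\mathcal O}(B+T\rho_B)$ for every $\zeta$ and every adaptive environment. For oblivious environments, $B\ge\sqrt{dT}$ suffices.*

**Proposition 5.3** (Lower Bound for Unknown Misspecification)**.** *Let $T\ge d^2$ and $B\ge\sqrt{dT}$. Suppose that an algorithm has expected regret at most $B$ in every adaptive environment with $\zeta=0$. Then, for each $\zeta\in(0,1]$, it has expected regret $\widetilde\Omega(T\rho_B)$ in some adaptive environment of level $\zeta$.*

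## 6 CONCLUSION AND FUTURE WORK

We determined the minimax regret of misspecified and switching linear contextual bandits as a function of the number of actions. The amplification of $\zeta$ by $\sqrt d$ is one regime among four. As the horizon grows, the amplification decays like $T^{-1/4}$ until it disappears.

Our bounds hide powers of $\log K$, so they are not sharp for exponentially large action sets. The algorithm needs to know $S$ and takes exponential time. Finally, Proposition 5.3 uses adaptive action sets, and we leave open the exact cost of unknown $\zeta$ in oblivious environments.

## A FULL PROOF OF THEOREM 5.1

We first check that the algorithm is well defined.

**Lemma A.1.** *A forecast and bets with the properties in Section 4.2 exist.*

*Proof.* Write
$$\phi(\mathbf x)=(\|\mathbf x\|_\infty-4\Delta_j)_+=\max_{\|\mathbf u\|_1\le1}\big\{\langle\mathbf u,\mathbf x\rangle-4\Delta_j\|\mathbf u\|_1\big\}.$$
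By convex duality, the subgradients of $\phi$ are exactly the maximizers. Every maximizer satisfies $\langle\mathbf u,\mathbf x\rangle\ge4\Delta_j\|\mathbf u\|_1$. By homogeneity, it has $\|\mathbf u\|_1=1$ if $\phi(\mathbf x)>0$.

Clipping $g$ to $[-1,1]$ increases no term of $\sum_\pi q_\pi\phi(h_\pi-g)$. Hence a minimizer over the cube is a global minimizer. There are therefore $\mathbf u_\pi\in\partial\phi(h_\pi-g)$ with $\sum_\pi q_\pi\mathbf u_\pi=\mathbf 0$. Among experts with equal predictions, replace the bets by their $q$-weighted average. This preserves the sum, and the average is still a subgradient. $\square$

Next we count the regression rounds.

**Lemma A.2.** *Layer $j$ has at most $2N_jd\iota/w_j^2=2\gamma_jT$ regression rounds.*

*Proof.* Each such round multiplies $\det\mathbf U_j$ by more than $1+w_j^2\ge\exp(w_j^2/2)$. In each window, this determinant starts at $1$ and stays at most $(1+T)^d\le\exp(d\iota)$. $\square$

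Call a forecast of layer $j$ *bad* if $|g(\mathbf a)-\langle\mathbf a,\boldsymbol\theta_t\rangle|>6\Delta_j$ for some $\mathbf a\in\mathcal C_j$.

**Lemma A.3.** *Suppose that $b\le\Delta_j$, and that layer $j$ has a tracking script of expected length at most $m_j$. Then the number $Z_j$ of its bad forecasts satisfies*
$$\Delta_j\,\mathbb EZ_j\le\epsilon T+48v\iota m_j/\epsilon+\mathcal O(1).$$

*Proof.* Let $\eta=\Delta_j/(8v)$. By (3), $\eta|\langle\mathbf u_\pi,\widehat f-g\rangle|\le1/4$, so the weights stay positive. By (2), their sum $Q$ never changes. There are at most $4KT$ possible edits, so
$$\log Q\le-\log\big(1-4KT\exp(-3\iota)\big)\le(dKT)^{-2}.$$
Put $X_t=\langle\mathbf u_{\pi^*},\widehat f-g\rangle$. The final weight of $\pi^*$ is at most $Q$, so on every sample path,
$$\sum_{t:\text{ layer }j\text{ audits}}\log(1+\eta X_t)\le3\iota|\pi^*|+\log Q.\tag{4}$$

Consider a round in which layer $j$ forecasts, and condition on everything before its audit coin. The bet $\mathbf u=\mathbf u_{\pi^*}$ is determined, because it depends on the script only through its current mode and prediction. If $\pi^*$ is paused, then $X_t=0$. On $F_t$, we use the bound $\log(1+\eta X_t)\ge-1$.

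In the remaining case, $\|\mathbb E\widehat f-h_{\pi^*}\|_\infty\le b+2\Delta_j\le3\Delta_j$. Given that an audit occurs, (2) and (3) yield
$$\mathbb EX_t\ge\Delta_j\|\mathbf u\|_1,\qquad\mathbb EX_t^2\le(\sqrt v+1)^2\|\mathbf u\|_1^2\le4v\|\mathbf u\|_1.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/4$,
$$\mathbb E\log(1+\eta X_t)\ge(\eta\Delta_j-4v\eta^2)\|\mathbf u\|_1=\frac{\Delta_j^2}{16v}\|\mathbf u\|_1.$$
If the forecast is also bad, then $\|h_{\pi^*}-g\|_\infty>4\Delta_j$, and so $\|\mathbf u\|_1=1$.

Let $Z_j'$ count the bad forecasts in this remaining case. Audits have probability $\gamma_j$, so taking expectations in (4) gives
$$\frac{\gamma_j\Delta_j^2}{16v}\,\mathbb EZ_j'\le3\iota m_j+(dKT)^{-2}+T\exp(-8\iota).$$
Definition 5.1 also gives $\mathbb EZ_j\le\mathbb EZ'_j+\gamma_jT+T\exp(-8\iota)$. The claim follows from $\gamma_j\Delta_j=\epsilon$ and $v/\epsilon\le dKT$. $\square$

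*Proof of Theorem 5.1.* Fix a round. Let $\mathbf a^*$ maximize $\langle\mathbf a,\boldsymbol\theta_t\rangle$ over $\mathcal A_t$, and define the gap of $\mathbf a$ as $\langle\mathbf a^*-\mathbf a,\boldsymbol\theta_t\rangle$. The regret of the round is at most $2\zeta$ plus the gap of $\mathbf a_t$.

Suppose that $\mathbf a^*\in\mathcal C_j$ and that layer $j$ eliminates with a forecast that is not bad. Then $\mathbf a^*\in\mathcal C_{j+1}$, and every action of $\mathcal C_{j+1}$ has gap at most $24\Delta_j=48\Delta_{j+1}$. All gaps in $\mathcal C_0$ are at most $2\le48\Delta_0$.

Let $j\le J$ be the first layer that regresses, audits or makes a bad forecast. The played action belongs to $\mathcal C_j$, so its gap is at most $48\Delta_j$. If there is no such layer, the action belongs to $\mathcal C_{J+1}$ and has gap at most $24\Delta_J$.

Layer $j$ makes at most $\gamma_jT$ audits in expectation. Together with Lemma A.2, this gives
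$$\mathbb E[\mathrm{Regret}(T)]\le2\zeta T+24\Delta_JT+48\sum_{j\le J}\Delta_j\big(3\gamma_jT+\mathbb EZ_j\big).$$
Now apply Lemma A.3, and use $\zeta\le b\le\Delta_J$ and $L\le\iota$. $\square$

## B PROOFS OF THE SCRIPT-LENGTH LEMMAS

Fix a layer and write $\Delta=\Delta_j$. The three scripts share one construction.

**Pauses and restarts.** The script pauses at every switch, and restarts at the first window start at or after that switch. This takes at most $2(S-1)$ edits. It is paused in at most $(S-1)(H_j-1)\le\gamma_jT$ rounds.

Call the period from a start or restart until the next pause a *stretch*. There are at most $S$ stretches, and the parameter equals a fixed $\boldsymbol\theta$ during each.

Every stretch begins at a window start, so in ridge mode $\mathbf V\succeq\mathbf U_j$. In plain mode $\mathbf V=\mathbf I$. With $w$ as in Definition 4.1, it follows that at every forecast during a stretch,
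$$\|\mathbf a\|_{\mathbf V^{-1}}\le w\qquad\text{for all }\mathbf a\in\mathcal C_j.\tag{5}$$

**Repairs.** We will split $\mathbf y-\mathbf V\boldsymbol\theta=\mathbf z+\mathbf z'$, with all repairs included in $\mathbf z$. The prediction error at $\mathbf a$ is then at most
$$|\langle\mathbf a,\mathbf V^{-1}\mathbf z\rangle|+|\langle\mathbf a,\mathbf V^{-1}\mathbf z'\rangle|.$$
At a forecast during a stretch, the script repeats the following as long as possible. It picks $\mathbf a\in\mathcal C_j$ such that $p=\langle\mathbf a,\mathbf V^{-1}\mathbf z\rangle$ has $|p|>\Delta$, and it repairs $\mathbf a$ with sign $-\operatorname{sign}(p)$.

Consider the potential $\Phi=\|\mathbf z\|^2_{\mathbf V^{-1}}\ge0$. By (5), a repair changes it by at most
$$-2|p|\Delta/w^2+\Delta^2/w^2\le-\Delta^2/w^2.\tag{6}$$
Thus the repairs terminate, and they leave $|\langle\mathbf a,\mathbf V^{-1}\mathbf z\rangle|\le\Delta$ on $\mathcal C_j$.

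Now suppose that a regression sample adds $x\mathbf a$ to $\mathbf z$ and $\mathbf a\mathbf a^\top$ to $\mathbf V$. Let $p=\langle\mathbf a,\mathbf V^{-1}\mathbf z\rangle$ and $\ell=\|\mathbf a\|^2_{\mathbf V^{-1}}$, both taken before the update. By the Sherman–Morrison formula, the potential changes by
$$x^2-\frac{(x-p)^2}{1+\ell}\le x^2.\tag{7}$$

Conditions 1 and 2 of Definition 5.1 hold by construction. It remains to count the repairs and to control $\mathbf z'$.

*Proof of Lemma 5.1.* Use plain mode throughout, which takes one more restart in round $1$. Take $\mathbf z'=\mathbf 0$, so $F_t$ never occurs. Each stretch starts with $\Phi=\|\boldsymbol\theta\|^2\le1$, and $\Phi$ never increases within it. By (6), there are at most $S/\Delta^2$ repairs. The total length is at most $3S/\Delta^2\le3T$. $\square$

*Proof of Lemma 5.2.* Use ridge mode. Let $\xi_s=r_s-f_s(\mathbf a_s)$, and take
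$$\mathbf z'=-\boldsymbol\theta+\sum_s\xi_s\mathbf a_s,$$
where the sum is over the layer's regression samples in the current stretch.

Then $\mathbf z$ starts each stretch at $\mathbf 0$, and (7) applies with $x=f_s(\mathbf a_s)-\langle\mathbf a_s,\boldsymbol\theta\rangle\in[-\zeta,\zeta]$. By (6) and Lemma A.2, the number of repairs is an integer at most
$$\frac{w_j^2}{\Delta^2}\cdot\zeta^2\cdot\frac{2N_jd\iota}{w_j^2}=\frac{2N_jd\iota\zeta^2}{\Delta^2}.$$
It is also at most $Tw_j^2\zeta^2/\Delta^2\le T$, so the script respects the length limit.

By (1) and (5), $|\langle\mathbf a,\mathbf V^{-1}\boldsymbol\theta\rangle|\le w_j\le\Delta/2$. It therefore suffices to show that, except with probability $\exp(-8\iota)$, a forecast in round $t$ during a stretch satisfies
$$\Big|\sum_s\xi_s\,\mathbf a^\top\mathbf V^{-1}\mathbf a_s\Big|\le\Delta/2\qquad\text{for all }\mathbf a\in\mathcal C_j.\tag{8}$$

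*Oblivious case.* Condition on the environment's sequence. Since rewards have been rounded to signs, their conditional law is determined by $f_t(\mathbf a_t)$. We may therefore generate the process from independent seeds, one for each pair of a round and a layer. A seed supplies that layer's coin and audit draw, and also the reward if the round ends there.

No layer uses a reward from a round that ends in another layer. By induction over layers, the seeds of layers $0,\dots,j-1$ determine which rounds reach layer $j$, and they determine $\mathcal C_j$ in those rounds. They consequently determine all regression rounds and regression actions of layer $j$, since the regression test does not use that layer's rewards. The stretches are deterministic.

Conditionally on these seeds, the coefficients in (8) are fixed. The $\xi_s$ are independent and centered, and each has range of length $2$. The squared coefficients sum to at most $\|\mathbf a\|^2_{\mathbf V^{-1}}\le w_j^2$. By Hoeffding's inequality and (1), (8) fails with probability at most
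$$2K\exp\big(-\Delta^2/(8w_j^2)\big)\le2K\exp(-9\iota)\le\exp(-8\iota).$$

*Adaptive case with $S=1$ and $\epsilon\ge12\iota d/\sqrt T$.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $\mathbf a_s$, conditionally $1$-sub-Gaussian $\xi_s$ and $\mathbf V=\mathbf I+\sum_s\mathbf a_s\mathbf a_s^\top$, it states that with probability at least $1-\delta$, at all times,
$$\Big\|\sum_s\xi_s\mathbf a_s\Big\|^2_{\mathbf V^{-1}}\le\log\det\mathbf V+2\log(1/\delta).$$
For $\delta=\exp(-8\iota)$, the right side is at most $17d\iota$. By (1), $w_j^2\le\Delta^2/(72d\iota)$. Now (8) follows from (5) and the Cauchy–Schwarz inequality. $\square$

*Proof of Lemma 5.3.* Use ridge mode and take $\mathbf z'=\mathbf 0$, so $F_t$ never occurs. Each stretch starts with $\Phi\le1$, and (7) applies with $x=r_s-\langle\mathbf a_s,\boldsymbol\theta\rangle\in[-2,2]$. Thus there are always at most $S+4T$ repairs, and the script respects the length limit.

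Given the past and the action, $x$ has mean $\bar x\in[-\zeta,\zeta]$ and variance $s^2\le1$. The conditional mean of the change in (7) is
$$\bar x^2+s^2-\frac{(\bar x-p)^2+s^2}{1+\ell}\le\zeta^2+\frac\ell{1+\ell}\le\zeta^2+\log(1+\ell).$$
Within a stretch, the logarithms sum to $\log\det\mathbf V\le d\iota$. By (6) and Lemma A.2, the expected number of repairs is at most
$$\frac{w_j^2}{\Delta^2}\Big(\frac{2N_jd\iota\zeta^2}{w_j^2}+S(1+d\iota)\Big).$$
Applying (1) completes the proof. $\square$

## C PROOFS OF THE UPPER BOUNDS IN SECTION 5.1

Whenever a value of $\epsilon$ or $\Delta$ chosen below exceeds $1$, the claimed bound follows from $\mathrm{Regret}(T)\le2T$.

*Proof of Corollaries 5.1 and 5.2.* Let $\beta=\omega$ in the oblivious case, and let $\beta=\omega+d/\sqrt n$ in the adaptive case. By (1),
$$\sum_{j\le L}\Delta_j^{-2}\le2/\epsilon^2,\qquad\sum_{j\le L}N_j\Delta_j^{-2}\le4S/\epsilon^2.$$
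Use Lemma 5.1 if $\omega=1$, and otherwise use Lemma 5.2 or Lemma 5.3. In each case, $\sum_jm_j\le\widetilde{\mathcal O}(S+S\beta^2/\epsilon^2)$.

For $\epsilon\ge b$, Theorem 5.1 with $J=L$ bounds the expected regret per round by
$$\widetilde{\mathcal O}\Big(\epsilon+\frac v{n\epsilon}+\frac{v\beta^2}{n\epsilon^3}\Big).$$
Take $\epsilon$ to be the largest of $b$, $12\iota\sqrt{d/n}$, $\sqrt{v/n}$ and $(v/n)^{1/4}\sqrt\beta$. The bound becomes
$$\widetilde{\mathcal O}\Big(b+\sqrt{d/n}+\sqrt{v/n}+(v/n)^{1/4}\sqrt\beta\Big).\tag{9}$$

Put $\Psi=(K/n)^{1/4}\sqrt\beta$, and distinguish two cases.

- If $\Psi<\omega$, then $\sqrt{K/n}=\Psi^2/\beta\le\Psi$. With importance weighting, (9) is $\widetilde{\mathcal O}(\zeta+\sqrt{d/n}+\Psi)$.
- If $\Psi\ge\omega$, we may assume that $\omega<1$, since otherwise the claim is trivial. Use the estimator with $v=\min\{K,d\}$, for which $b\le\omega$. We have $(v/n)^{1/4}\sqrt\omega\le\sqrt{d/n}+\omega$. Hence (9) is $\widetilde{\mathcal O}(\omega+\sqrt{d/n})$ in the oblivious case, and $\widetilde{\mathcal O}(\omega+v^{1/4}\sqrt{d/n})$ in the adaptive case. $\square$

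*Proof of Corollary 5.3.* Use importance weighting with $\epsilon=12\iota B/T$. Here $N_j=1$.

Given $\Delta\in[\max\{\epsilon,\zeta\},1]$, let $J$ be the last layer with $\Delta_J\ge\Delta$, so that $\Delta_J<2\Delta$. If $\omega=1$, use Lemma 5.1. Otherwise, use Lemma 5.2 if the environment is oblivious or $B\ge d\sqrt T$.

In the remaining case, $K^{1/4}\sqrt{dT}\le B<d\sqrt T$, and we use Lemma 5.3. Its last term contributes $\widetilde{\mathcal O}(Kd^2T^2/B^3)\le\widetilde{\mathcal O}(B)$ to the regret. In all cases, Theorem 5.1 gives
$$\mathbb E[\mathrm{Regret}(T)]\le\widetilde{\mathcal O}\Big(B+\Delta T+\frac{KT\omega^2}{B\Delta^2}\Big).$$
The choice $\Delta=\max\{\epsilon,\zeta,(K\omega^2/B)^{1/3}\}$ proves one branch of the minimum.

It remains to prove the bound $\widetilde{\mathcal O}(B+\omega T)$ when $\omega<1$. If Lemma 5.2 applies, take $\Delta=\max\{\epsilon,2\sqrt\iota\,\omega\}$, which makes $m_j=0$ for all $j\le J$. Otherwise $K<d^2$, so $KT\le\sqrt K\,dT\le B^2$. Then
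$$T(K\omega^2/B)^{1/3}\le B^{1/3}(\omega T)^{2/3}\le B+\omega T.\qquad\square$$

## D LOWER BOUNDS IN SECTION 5.1

For Propositions 5.1 and 5.2, we construct randomized environments that do not depend on the algorithm. The lower bounds for $S$ independent copies of length $\lfloor n\rfloor$ then add up. We may therefore take $S=1$ and $n=T$. In leftover rounds, the environment offers only the zero action.

We use two standard facts. The first is the argument of Auer et al. (2002).

**Lemma D.1.** *Consider $N$ rounds with $k\ge2$ fixed actions. Let $P_0,\dots,P_k$ be the laws of play under $k+1$ reward models, and suppose that $\sum_{i=1}^k\mathrm{KL}(P_0\|P_i)\le k/8$. If $I$ is uniform on $[k]$, then under $P_I$ the expected number of rounds in which action $I$ is not played is at least $N/4$.*

*Proof.* Let $T_i$ count the plays of action $i$. Pinsker's inequality gives $\mathbb E_iT_i\le\mathbb E_0T_i+N\sqrt{\mathrm{KL}(P_0\|P_i)/2}$. By Jensen's inequality, the average over $i$ is at most $N/k+N/4\le3N/4$. $\square$

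**Lemma D.2.** *For $x\in(0,1]$, there are $K$ unit vectors in dimension at most $5\iota/x^2$ whose pairwise inner products lie in $[-x,x]$.*

*Proof.* Take independent normalized sign vectors in dimension $\lceil4\iota/x^2\rceil$. By Hoeffding's inequality, the failure probability is at most $K^2\exp(-2\iota)<1$. $\square$

We also use the following fact. The divergence from a fair sign to a sign with mean $\Delta\in[-\frac12,\frac12]$ is $-\frac12\log(1-\Delta^2)\le\Delta^2$.

### D.1 PROOF OF PROPOSITION 5.1

All rewards here are signs. We treat the three terms separately.

**The term $\zeta T$.** Let $\boldsymbol\theta=\mathbf 0$ and $\mathcal A_t=\{\pm\mathbf e_1\}$. Set $f_t(\pm\mathbf e_1)=\pm\sigma_t\zeta$, with independent fair signs $\sigma_t$. Every algorithm has expected regret $\zeta T$.

**The term $\sqrt{dT}$.** Let $\Delta=\sqrt{d/(8T)}$, and draw $\boldsymbol\theta$ uniformly from $\{\pm\Delta\}^d\subset\mathbb B^d$. Use $d$ blocks of length $N=\lfloor T/d\rfloor$, and offer $\{\pm\mathbf e_c\}$ in block $c$.

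Apply Lemma D.1 to each block, with the all-zero means as $P_0$. The divergences sum to at most $2N\Delta^2\le1/4$. Hence the regret is $\Omega(\Delta T)$.

**The last term.** Assume that $\zeta>0$, and put
$$\Delta=\min\Big\{\frac\omega{\sqrt{5\iota}},\Big(\frac{K\omega^2}{80\iota T}\Big)^{1/4}\Big\},\qquad m=\Big\lfloor\frac{\omega^2}{5\iota\Delta^2}\Big\rfloor\ge\frac{\omega^2}{10\iota\Delta^2}.$$
If $\Delta\le\zeta$, the first construction suffices.

Otherwise, apply Lemma D.2 with $x=\zeta/\Delta$, and place copies $\{\mathbf x_{c,i}\}_{i\le K}$ of its vectors in $m$ orthogonal subspaces. This takes at most $\omega^2/\zeta^2\le d$ dimensions.

Draw independent uniform indices $I_c\in[K]$, and set
$$\boldsymbol\theta=\Delta\sum_{c\le m}\mathbf x_{c,I_c},\qquad f(\mathbf x_{c,i})=\Delta\,\mathbb 1[i=I_c].$$
Then $\|\boldsymbol\theta\|^2=m\Delta^2\le1$, and Assumption 3.1 holds. Offer the $c$-th copy for $N=\lfloor T/m\rfloor$ rounds. With the all-zero means as $P_0$, the divergences in a block sum to at most
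$$N\Delta^2\le10\iota T\Delta^4/\omega^2\le K/8.$$
By Lemma D.1, the regret is at least $mN\Delta/4\ge\Delta T/8$. $\square$

### D.2 PROOF OF PROPOSITION 5.2

If $\omega\ge d/\sqrt T$, Proposition 5.1 already gives the last term of $\rho_{\rm ad}$. Otherwise $\zeta<\sqrt{d/T}$, and that term is at most $\sqrt{2d}\min\{\zeta,K^{1/4}/\sqrt T\}$. It therefore suffices to prove a lower bound of $\widetilde\Omega(\kappa\sqrt d\,T)$ in two cases:

- **(i)** $k=\min\{K,d\}$ and $\kappa=k^{1/4}/\sqrt T$;
- **(ii)** $k=K$, $0<\zeta<\sqrt{d/T}$, and $\kappa=\min\{\zeta,k^{1/4}/\sqrt T\}$.

Case (i) is the bound of Jin (2026), here for bounded rewards. We use a variant of that planting construction for both cases. The new step, in case (ii), is to use misspecification to erase the information that the other actions give about the planted one.

**Parameters.** In both cases, $\kappa\le\min\{\sqrt d,k^{1/4}\}/\sqrt T$. We may assume that $d\ge8$, since otherwise the $\sqrt{dT}$ bound suffices. Set
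$$\lambda=300\sqrt\iota,\quad s=\frac1{2\lambda},\quad\sigma^2=\frac{s^2d}{4T},\quad\alpha=\frac\kappa{\lambda^2},\quad D=\lfloor d/2\rfloor-1,\quad\Delta=\alpha\sqrt D.$$
We may also assume that $\Delta\ge8\lambda\sigma$, for the same reason. Then $\lambda/4\le\sigma/\alpha\le\sqrt D/(8\lambda)$.

Use $m=\lfloor\sigma^2/(32\alpha^2)\rfloor\in[1,d]$ blocks, each of length $N=\lfloor T/m\rfloor$.

**An unbounded environment.** First take $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, with independent $\mathcal N(0,s^2)$ reward noise. We augment the history by revealing some variables after each block. We maintain the invariant that, at each block start, the posterior of $\boldsymbol\theta$ is $\mathcal N(\bar{\boldsymbol\theta},\boldsymbol\Sigma)$, with
$$\boldsymbol\Sigma\preceq\sigma^2\mathbf I,\qquad\operatorname{tr}\boldsymbol\Sigma^{-1}\le3d/(2\sigma^2).\tag{10}$$
By (10), at least $d/2$ eigenvalues of $\boldsymbol\Sigma$ are at least $\sigma^2/2$. Within the span of their eigenvectors, choose a $D$-dimensional subspace orthogonal to $\bar{\boldsymbol\theta}$. Let $\mathbf P$ be its projector.

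Given the augmented history, we may represent
$$\boldsymbol\theta=\boldsymbol\theta'+\alpha\mathbf G_I,$$
where $\boldsymbol\theta'\sim\mathcal N(\bar{\boldsymbol\theta},\boldsymbol\Sigma-\alpha^2\mathbf P)$, the vectors $\mathbf G_1,\dots,\mathbf G_k\sim\mathcal N(\mathbf 0,\mathbf P)$, and the uniform index $I\in[k]$ are independent. The environment draws these variables from their conditional law given $\boldsymbol\theta$, so the parameter itself never changes.

Throughout the block, it offers the actions $\mathbf x_i=\mathbf G_i/\|\mathbf G_i\|$, with means
$$f(\mathbf x_i)=\langle\mathbf x_i,\boldsymbol\theta'\rangle+\delta_I(i),\qquad\delta_l(i)=\begin{cases}\alpha\langle\mathbf x_i,\mathbf G_l\rangle&\text{in case (i)},\\ \Delta\,\mathbb 1[i=l]&\text{in case (ii)}.\end{cases}$$
After the block, it reveals $I$ and all the $\mathbf G_i$.

**The invariant.** Once these variables are revealed, the rewards are Gaussian linear observations of $\boldsymbol\theta'$ with known shifts. Also, $\boldsymbol\theta$ is a known translate of $\boldsymbol\theta'$. The new posterior is therefore Gaussian, with precision
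$$(\boldsymbol\Sigma-\alpha^2\mathbf P)^{-1}+s^{-2}\sum_{t\text{ in the block}}\mathbf a_t\mathbf a_t^\top\succeq\boldsymbol\Sigma^{-1}.$$
To bound its trace, replace $\mathbf P$ by the larger projector onto the eigenvalues $\mu\ge\sigma^2/2$. For each such eigenvalue, $(\mu-\alpha^2)^{-1}-\mu^{-1}\le8\alpha^2/\sigma^4$. Over all blocks, the trace therefore rises from $d/\sigma^2$ by at most
$$8md\alpha^2/\sigma^4+T/s^2\le d/(2\sigma^2).$$
This proves (10).

**One block.** Call a block *regular* if, for all $i\ne l$,
$$|\langle\mathbf x_i,\mathbf G_l\rangle|\le\lambda,\qquad\big|\|\mathbf G_i\|-\sqrt D\big|\le\lambda,\qquad|\langle\mathbf x_i,\boldsymbol\theta'\rangle|\le\lambda\sigma.$$
This event does not involve $I$. In a regular block, action $I$ beats every other action by at least $\Delta-2\lambda\sigma-2\lambda\alpha\ge\Delta/2$. The misspecification is zero in case (i), and at most $\alpha\lambda\le\min\{\zeta,1/4\}$ in case (ii).

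Condition on the augmented history, on $\boldsymbol\theta'$ and on the $\mathbf G_i$, and suppose that the block is regular. The index $I$ is still uniform. In both cases, $\sum_l\delta_l(i)^2\le5\alpha^2d\lambda^2$ for every $i$.

Let $P_0$ have means $\langle\mathbf x_i,\boldsymbol\theta'\rangle$. Since $N\le64T\alpha^2/\sigma^2=1024T^2\alpha^2\lambda^2/d$,
$$\sum_l\mathrm{KL}(P_0\|P_l)\le\frac{5N\alpha^2d\lambda^2}{2s^2}\le10240\,T^2\alpha^4\lambda^6\le\frac{10240\,k}{\lambda^2}\le\frac k8.$$
By Lemma D.1, the agent misses action $I$ at least $N/4$ times in expectation.

**Bounded rewards.** Let $\mathcal E$ be the event that all blocks are regular, that $\|\boldsymbol\theta\|\le1/4$, and that every noise variable has magnitude at most $1/2$.

Given $\mathbf x_i$ and the augmented history, $\langle\mathbf x_i,\boldsymbol\theta'\rangle$ is a centered Gaussian with variance at most $\sigma^2$. Also, $\sigma\sqrt d\le1/(4\lambda)$ because $T\ge d^2$. Gaussian concentration and a union bound now give $\mathbb P(\mathcal E^c)\le0.01$.

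Modify the environment in three ways.

1. If $\|\boldsymbol\theta\|>1/4$, use the parameter $\mathbf 0$.
2. Replace any noise variable of magnitude above $1/2$ by zero. This preserves the mean, by symmetry.
3. As soon as a requirement of $\mathcal E$ fails, offer only the zero action from then on.

The modified environment is valid, and it agrees with the unbounded one on $\mathcal E$. Its expected regret is at least
$$\frac\Delta2\,mN\Big(\frac{0.99}4-0.01\Big)\ge\frac{\Delta T}{20}=\widetilde\Omega(\kappa\sqrt d\,T).\qquad\square$$

### D.3 PROOF OF PROPOSITION 5.3

We build a misspecified environment whose observations have exactly the same law as those of a well-specified one. Put
$$k=K-1,\qquad\Delta=\frac{\min\{\omega,(K\omega^2/B)^{1/3}\}}{40\sqrt\iota}.$$
Appendix D.1 gives the lower bound $\Omega(\zeta T+\sqrt{dT})$, so it remains to prove $\Omega(\Delta T)$.

This is immediate if $\Delta<\zeta$. If $\Delta>k\zeta/16$, then $\Delta^3\le Kd\zeta^2/B\le1024\,d\Delta^2/(KB)$, and hence $\Delta T\le\mathcal O(\sqrt{dT})$. We may therefore assume that
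$$\zeta\le\Delta\le k\zeta/16,$$
which implies $k\ge16$.

**The action sets.** Let $m=\lfloor\omega^2/(81\iota\Delta^2)\rfloor\ge\omega^2/(162\iota\Delta^2)$. Apply Lemma D.2 with $x=\zeta/(4\Delta)$. Place copies $\{\mathbf x_{c,i}\}_{i\le k}$ in $m$ orthogonal subspaces, and add a unit vector $\mathbf x_0$ orthogonal to all of them. This takes at most $81m\iota\Delta^2/\zeta^2\le d$ dimensions.

Use $m$ blocks of length $N=\lfloor T/m\rfloor$. All rewards are signs.

In block $c$, the environment keeps a probability vector $p$ on $[k]$, which starts uniform. It offers $\mathbf x_0$ and every $\mathbf x_{c,i}$ with $p(i)\le4/k$. If the agent plays $\mathbf x_{c,i}$ and receives $r$, it updates
$$p(l)\leftarrow p(l)\big(1+2\Delta r\,(\mathbb 1[l=i]-p(i))\big),\qquad l\in[k].\tag{11}$$
Both environments below choose their action sets by this rule.

**The well-specified environment.** Let $\boldsymbol\theta=\Delta\mathbf x_0$, with exactly linear means. Let $Q_c$ be the expected number of plays other than $\mathbf x_0$ in block $c$. Each such play costs $\Delta$, so the hypothesis gives $\sum_cQ_c\le B/\Delta$.

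**The misspecified environment.** Draw independent uniform indices $I_c\in[k]$, and set
$$\boldsymbol\theta=\Delta\mathbf x_0+2\Delta\sum_c\mathbf x_{c,I_c},\qquad f_t(\mathbf x_0)=\Delta,\qquad f_t(\mathbf x_{c,i})=2\Delta\big(\mathbb 1[i=I_c]-p(i)\big).$$
We have $\|\boldsymbol\theta\|^2\le5m\Delta^2\le1$. On the offered actions, the approximation error is at most $\zeta/2+8\Delta/k\le\zeta$.

We claim that $p$ is always the posterior of $I_c$. This holds at the start of the block. If it holds before a play of $\mathbf x_{c,i}$, then the reward is a fair sign given the observations, and (11) is Bayes' rule. The claim follows by induction.

Consequently, the observations have the same law in the two environments. In particular, the agent's expected reward is at most $\Delta$ in every round.

**The planted action is usually available.** A play of $\mathbf x_{c,i}$ increases the conditional mean of $\|p\|_2^2$ by
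$$4\Delta^2\sum_lp(l)^2\big(\mathbb 1[l=i]-p(i)\big)^2\le8\Delta^2p(i)^2\le128\Delta^2/k^2.$$
Hence, in each round of block $c$,
$$\mathbb P(\mathbf x_{c,I_c}\text{ is not offered})=\mathbb E\sum_lp(l)\,\mathbb 1[p(l)>4/k]\le\frac k4\,\mathbb E\|p\|_2^2\le\frac14+\frac{32\Delta^2Q_c}k.$$
The average of the right side over $c$ is at most
$$\frac14+\frac{32\Delta B}{mk}\le\frac14+\frac{10368\,\iota\Delta^3B}{K\omega^2}\le\frac12.$$

The action $\mathbf x_0$ is always offered and has mean $\Delta$. When the planted action is offered, its mean is at least $2\Delta(1-4/k)\ge3\Delta/2$. The expected regret is therefore at least
$$\frac\Delta2\cdot\frac{mN}2\ge\frac{\Delta T}8.\qquad\square$$
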